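\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\op}{{\rm op}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\cR}{\mathcal{R}}

\title{Sharp total variation bounds for the asymptotic normality of the maximum likelihood estimator using the Delta method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anastasiou and Ley bounded the normal approximation error of a scalar maximum likelihood estimator (MLE) that is a function of a sample mean. Their bound needs Lipschitz test functions and involves the mean squared error of the MLE. We prove an explicit bound in total variation, for any number $d$ of parameters, that involves no moment of the MLE. We also identify the leading term of this distance, with a remainder that is uniform in the dimension and in the model. For a canonical exponential family whose standardised score has Poincar\'e constant $\rho$ at the true parameter, the distance is at most $9\sqrt{\rho d/n}$, and this order is optimal jointly in $\rho$, $d$ and $n$. For log-concave families it is at most $13\sqrt{d/n}$. Thus the MLE is asymptotically normal in total variation, uniformly over these families, if and only if $d/n\to0$.
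\end{abstract}

\section{Introduction}

Much of likelihood inference rests on replacing the law of the MLE by a normal law. In the setting of this paper, whose conditions are listed below, the classical justification reads as follows.

\begin{theorem}[Asymptotic normality of the MLE]
Let $X_1,\ldots,X_n$ be i.i.d.\ with density or mass function $f(x|\theta_0)$, where $\theta_0$ lies in an open set $\Theta\subseteq\R^d$. Under (A1)--(A3), for a fixed model and as $n\to\infty$,
\[
T_n:=\sqrt n\,i(\theta_0)^{1/2}\big(\hat\theta_n-\theta_0\big)\stackrel{\rm d}{\longrightarrow}Z\sim\mathcal N(0,I_d).
\]
\end{theorem}

We ask how large $n$ must be, relative to $d$, for this approximation to hold for all events at once. The relevant quantity is the total variation distance
\[
\TV(T_n,Z)=\sup_{B\ {\rm Borel}}\big|\Prob(T_n\in B)-\Prob(Z\in B)\big|.
\]
Following Anastasiou and Ley \cite{AL}, we consider estimators that solve
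\begin{equation}\label{eq:q}
q(\hat\theta_n)=\frac1n\sum_{j=1}^ng(X_j),
\end{equation}
where now $q$ and $g$ take values in $\R^d$. Full exponential families are the main example.

Our notation is as follows. For a vector, matrix or tensor, $|\cdot|$ is the square root of the sum of the squared entries and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. The operator norm is $\|\cdot\|_\op$. We write $D$ for the derivative, $\partial_u$ for the derivative along $u$, and $\Delta$ for the componentwise Laplacian. The law of $Z$ is $\gamma$, its density is $\varphi$, and $\|\cdot\|_p$ is the norm of $L^p(\gamma)$. The supremum norm of $h$ is $\|h\|$ and its Lipschitz constant is $\|h\|_{\rm Lip}$. The letters $c,C$ denote positive \emph{absolute} constants, and $O(x)$ is a quantity bounded in modulus by $Cx$. Throughout we assume:
\begin{itemize}
\item[(A1)] The map $q:\Theta\to\R^d$ is one-to-one, and \eqref{eq:q} holds whenever its right-hand side lies in $q(\Theta)$. Otherwise $\hat\theta_n$ is defined in any measurable way.
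\item[(A2)] $\E g(X_1)=q(\theta_0)$, and the matrices $\Sigma=\Cov\,g(X_1)$ and $J=Dq(\theta_0)$ exist and are invertible.
\end{itemize}
We set $i(\theta_0)=J^\top\Sigma^{-1}J$. This is the Fisher information in exponential families, and also under the regularity conditions of \cite{AL}. The standardised versions of $g$ and $q$ are
\begin{align*}
Y_j&=i(\theta_0)^{1/2}J^{-1}\big(g(X_j)-q(\theta_0)\big),\qquad W_n=n^{-1/2}\sum_{j=1}^nY_j,\\
Q(y)&=i(\theta_0)^{1/2}J^{-1}\big(q(\theta_0+i(\theta_0)^{-1/2}y)-q(\theta_0)\big).
\end{align*}
Then $Y:=Y_1$ is isotropic (mean $0$, covariance $I$), $Q(0)=0$ and $DQ(0)=I$.
\begin{itemize}
\item[(A3)] There are $\epsilon>0$ and $K\ge0$ with $K\epsilon\le\frac12$ such that $Q$ is defined and twice differentiable for $|y|\le\epsilon$, and there
\[
|\partial_uDQ(y)|\le K\quad(|u|=1),\qquad |\Delta Q(y)|\le K\sqrt d .
\]
\end{itemize}
Condition (A3) holds for some $K,\epsilon$ whenever the second derivatives of $q$ are bounded near $\theta_0$. For $d=1$ one can take $K=\sup_{|y|\le\epsilon}|Q''(y)|$.

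For discrete data $\TV(T_n,Z)=1$, so a total variation bound needs a further hypothesis. We use one of the following two. Both concern only the true parameter, and neither requires $Y$ to have a density.
\begin{itemize}
\item[(S)] $Y$ has a Stein kernel: a matrix-valued function $\tau$ with $S^2:=\E|\tau(Y)-I|^2<\infty$ and $\E[Y\cdot F(Y)]=\E\langle\tau(Y),DF(Y)\rangle$ for all $F\in C_c^\infty(\R^d;\R^d)$.
\item[(P)] $Y$ satisfies the Poincar\'e inequality $\Var\,f(Y)\le\rho\,\E|\nabla f(Y)|^2$ for all bounded $f\in C^1(\R^d)$.
\end{itemize}

The bound of \cite{AL}, restated in Theorem~\ref{thm:AL}, refined that of Anastasiou and Reinert \cite{AR}. Bounds of order $n^{-1/2}$ are also known in Kolmogorov distance for $d=1$ \cite{PM,Pi}, and over convex sets \cite{SZ}. Anastasiou and Gaunt extended \cite{AL} to several parameters \cite{AG1}. They also gave Wasserstein bounds \cite{AG2}, which involve moments of the MLE and a term of order $d^{5/4}/\sqrt n$. The general Delta method bound of Gaunt and Sutcliffe \cite{GS} is for smooth test functions and $n\ge d^6$. Barnes and Dytso \cite{BD} study convergence of the MLE in relative entropy. For a fixed model, Edgeworth expansions of functions of sample means are classical \cite{BG}.

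In growing dimension, Portnoy \cite{Po} obtained normal approximation in exponential families under moment assumptions when $d^2/n\to0$, and showed that it can fail beyond this range. Koltchinskii \cite{Ko} used log-concavity to go beyond it in the estimation of smooth functionals. For the posterior distribution in log-concave families, Katsevich \cite{Ka} proved a total variation approximation when $d^2/n\to0$.

To our knowledge, the bounds below are the first explicit total variation bounds for the general class \eqref{eq:q}. They also appear to be the first to reach the threshold $d/n\to0$ for the whole canonical MLE in every log-concave family. The main idea is to apply the Delta method to the Gaussian limit rather than to the estimator, and to measure its cost in relative entropy. The first-order terms then cancel.

Section~\ref{sec:main} contains the main theorem, its proof and a comparison with \cite{AL}. Section~\ref{sec:ex} treats exponential families, proves optimality and works out examples.

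\section{Total variation bounds on the distance to the normal distribution for the MLE}\label{sec:main}

We need two auxiliary lemmas on the sum $W_n$, and first collect some standard facts.

By a cut-off argument, the identity in (S) extends to smooth fields with bounded derivative, and to polynomial fields if $Y$ has all moments. Linear fields give $\E\tau(Y)=I$, so $S^2=\E|\tau(Y)|^2-d$. If
\begin{equation}\label{eq:dual}
|\E[Y\cdot F(Y)]|\le\big(\rho'd\,\E|DF(Y)|^2\big)^{1/2}\qquad(F\in C_c^\infty),
\end{equation}
then the Riesz representation theorem yields (S) with $S^2\le(\rho'-1)d$. Under (P), centring $F$ and applying the Cauchy--Schwarz inequality gives \eqref{eq:dual} with $\rho'=\rho$. This argument is from \cite{CFP}. By truncation, (P) extends to all $f\in C^1$ with $\E f(Y)^2<\infty$, so $\rho\ge1$. It also implies $\E e^{y\cdot Y}<\infty$ for $|y|<2/\sqrt\rho$; see \cite{BL}.

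Let $N=-\Delta+x\cdot\nabla$, let $P_th(x)=\E h(e^{-t}x+\sqrt{1-e^{-2t}}Z)$, and let $f_h=\int_0^\infty(P_sh-\gamma(h))\,ds$, where $\gamma(h)=\E h(Z)$. Hermite expansions and Bessel's inequality give
\begin{gather}
Nf_h=h-\gamma(h),\qquad\|D^2f_h\|_2\le\|h\|_2,\qquad D^kP_t=e^{-kt}P_tD^k,\label{eq:G1}\\
|D^kP_th(x)|\le\sqrt{k!}\,(e^{2t}-1)^{-k/2}\|h\|\qquad(k\ge1).\label{eq:G2}
\end{gather}
Hence, for $t>0$, $|D^kP_tf_h|$ is at most $\|h\|$ times a constant depending only on $k$ and $t$.

For a locally Lipschitz field $u$ whose derivative grows at most polynomially, put $D^*u=x\cdot u-{\rm div}\,u$. Gaussian integration by parts and the Gaussian Poincar\'e inequalities in $L^2$ and $L^6$ give $\gamma(D^*u)=0$ and
\begin{equation}\label{eq:G3}
\begin{gathered}
\|D^*u\|_2^2\le\|u\|_2^2+\|Du\|_2^2,\qquad \|u\|_2^2\le|\gamma(u)|^2+\|Du\|_2^2,\\
\|u\|_6\le\|u\|_2+C\|Du\|_6 .
\end{gathered}
\end{equation}

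The first lemma is classical for $d=1$ \cite{CPU}. It serves here only as a tool. We prove it in full because the entropic central limit theorems of \cite{CFP,DWX} need $Y$ to have a density. The proof adapts the obstacle decomposition of Ouyang, Spector and Stockdale \cite{OSS}; see \cite{GM} for a Gaussian version of that decomposition.

\begin{lemma}\label{lem:1}
Under (S), $\TV(W_n,Z)\le2S/\sqrt n$.
\end{lemma}

\begin{proof}
Let $\cR$ be the $L^2(\gamma)$-adjoint of $h\mapsto D^2f_h$. It maps matrix fields to functions of mean zero, and has norm at most $1$.

\emph{Step 1: a decomposition.} Fix a matrix field $F\in L^2(\gamma)$ and $\lambda>0$. Let $U$ minimise, over matrix fields in $W^{1,2}(\gamma)$, the continuous, convex and coercive functional
\[
\int\Big(\tfrac12|DU|^2+|U|^2+\lambda|U|-\langle F,U\rangle\Big)d\gamma,
\]
and put $\Omega=\{U\ne0\}$. The optimality condition says that $(N+2)U=F-G$ weakly, where $|G|\le\lambda$ and $G=\lambda U/|U|$ on $\Omega$. By interior elliptic regularity $U\in W^{2,2}_{\rm loc}$. Its first and second derivatives therefore vanish a.e.\ on $\Omega^c$, and so $G=F$ a.e.\ on $\Omega^c$.

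Test the equation against $V=U/\sqrt{|U|^2+\eta^2}$. As $V$ is the gradient of a convex function evaluated at $U$, we have $\langle DU,DV\rangle\ge0$. Also $\langle U,V\rangle\ge0$, so $\int\langle F-G,V\rangle d\gamma\ge0$. Letting $\eta\to0$ gives $\lambda\gamma(\Omega)\le\int_\Omega|F|d\gamma$. Consequently
\[
\gamma(\Omega)\le\|F\|_1/\lambda,\qquad\|G\|_2^2\le\lambda\|G\|_1\le\lambda\|F\|_1 .
\]
For $h\in C_c^\infty$, \eqref{eq:G1} gives $D^2f_h=(N+2)^{-1}D^2h$, whence
\[
\int h\,\cR(F-G)\,d\gamma=\int\langle D^2h,U\rangle d\gamma=\int h\sum_{j,k}\partial_j\partial_k(\varphi U_{jk})\,dx .
\]
Thus $\cR F=\cR G$ a.e.\ on $\Omega^c$.

Now take $F_1,F_2\in L^2(\gamma)$ and decompose $F_2$ in this way. The negative part of a function of mean zero carries half of its $L^1$ norm. Therefore
\begin{equation}\label{eq:weak}
\int\min\big\{(\cR(F_1+F_2))_-,1\big\}d\gamma\le\frac{\|F_1\|_2}{2}+\frac{\sqrt{\lambda\|F_2\|_1}}{2}+\frac{\|F_2\|_1}{\lambda}.
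\end{equation}

\emph{Step 2: application to $W_n$.} Let $\Xi=n^{-1}\sum_j(\tau(Y_j)-I)$ and $\sigma^2=\E|\Xi|^2=S^2/n$. By (S) and independence, for bounded $h$ and $t>0$,
\begin{equation}\label{eq:stein}
\E P_th(W_n)-\gamma(h)=\E NP_tf_h(W_n)=\E\langle\Xi,D^2P_tf_h(W_n)\rangle .
\end{equation}
Fix $t>0$. Let $m(w,\cdot)$ be the density of $e^{-t}w+\sqrt{1-e^{-2t}}Z$ with respect to $\gamma$, and set
\[
p(x)=\E\,m(W_n,x),\qquad F(x)=e^{-2t}\,\E[\Xi\,m(W_n,x)].
\]
By the Cauchy--Schwarz inequality, $\int|F|^2p^{-1}d\gamma\le\sigma^2$.

Define $F^{(k)}$ like $F$, with $\Xi\,\mathbf 1\{|W_n|\le k\}$ in place of $\Xi$. Each $F^{(k)}$ is bounded, and $F^{(k)}\to F$ in $L^1(\gamma)$. For $h\in C_c^\infty$, \eqref{eq:G1} and \eqref{eq:stein} give
\[
\int h\,\big(p-1-\cR F^{(k)}\big)d\gamma=\E\big[\mathbf 1\{|W_n|>k\}\langle\Xi,D^2P_tf_h(W_n)\rangle\big].
\]
By \eqref{eq:G2}, it follows that $\cR F^{(k)}\to p-1$ in $L^1(\gamma)$.

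Let $\delta=\int(1-p)_+d\gamma=\int(p-1)_+d\gamma$ and $F_1=F\min\{1,1/p\}$. Then $\|F_1\|_2\le\sigma$, and
\[
\|F-F_1\|_1=\int|F|\frac{(p-1)_+}{p}d\gamma\le\sigma\Big(\int\frac{(p-1)_+^2}{p}d\gamma\Big)^{1/2}\le\sigma\sqrt\delta .
\]
Apply \eqref{eq:weak} with $F_2=F^{(k)}-F_1$ and let $k\to\infty$. This gives
\[
\delta\le\tfrac12\sigma+\tfrac12\big(\lambda\sigma\sqrt\delta\big)^{1/2}+\sigma\sqrt\delta/\lambda .
\]
If $\sigma\delta>0$, the choice $\lambda=4\sigma/\sqrt\delta$ yields $\delta\le3\sigma/2+\delta/4$. So $\delta\le2\sigma$ in all cases. As $t\to0$, the measure $p\,d\gamma$ converges weakly to the law of $W_n$. Lower semicontinuity of $\TV$ finishes the proof.
\end{proof}

When $Y$ has third moments, write
\[
\kappa=\E\,Y^{\otimes3},\qquad b=\E[|Y|^2Y],\qquad\Pi_0(x)=\tfrac16\big(\kappa[x,x,x]-3b\cdot x\big).
\]
Thus $6\Pi_0=\langle\kappa,H_3\rangle$, where $H_3$ is the third Hermite tensor, and $\|\Pi_0\|_2^2=|\kappa|^2/6$. Under (P), every symmetric matrix $L$ satisfies
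\[
\langle\kappa[u,\cdot,\cdot],L\rangle=\Cov(u\cdot Y,Y^\top LY)\le2\sqrt\rho\,|u||L|.
\]
Hence, as in \cite{El},
\begin{equation}\label{eq:kappa}
|\kappa[u,\cdot,\cdot]|\le2\sqrt\rho\,|u|,\qquad|\kappa|\le2\sqrt{\rho d}.
\end{equation}
The second lemma combines an expansion by Stein's method (compare \cite{FL}) with a splitting of the convolution in the manner of Bergstr\"om \cite{Be}.

\begin{lemma}\label{lem:2}
Under (P), for $n\ge2$ and every Borel function $h$ with $\|h\|\le1$,
\[
\E h(W_n)=\gamma(h)+n^{-1/2}\gamma(h\Pi_0)+O(\rho d/n).
\]
\end{lemma}

\begin{proof}
We first treat a smoothed test function. Let $m\ge1$, $e^{-2t}\in[\frac13,\frac23]$ and $f=P_tf_h$. By \eqref{eq:G2}, $|D^kf|\le C$ for $1\le k\le4$. Put $W'=W_m-Y_1/\sqrt m$ and $\Psi(y)=\E D^2f(W'+y/\sqrt m)$. By \eqref{eq:stein} and symmetry,
\[
\E P_th(W_m)-\gamma(h)=\E\langle\tau(Y)-I,\Psi(Y)\rangle .
\]
Write $\Psi(y)=\Psi(0)+\partial_y\Psi(0)+\Psi_2(y)$, so that $|D\Psi_2(y)|\le C|y|/m$. Since $\tau(Y)-I$ is centred, the constant term contributes nothing. By (P), applied to each entry, the contribution of $\Psi_2$ is at most
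\[
S\big(\rho\,\E|D\Psi_2(Y)|^2\big)^{1/2}\le C\rho d/m.
\]
For a symmetric $3$-tensor $L$, (S) with $F(y)=L[\cdot,y,y]$ gives $\langle\kappa,L\rangle=2\E\langle\tau(Y)\otimes Y,L\rangle$. The linear term therefore contributes $\langle\kappa,\E D^3f(W')\rangle/(2\sqrt m)$. By Lemma~\ref{lem:1},
\[
|\E D^3f(W')-\E D^3f(Z)|\le C\,\E|Y|/\sqrt m+C\,\TV(W_m,Z)\le C\sqrt{\rho d/m}.
\]
Moreover $\E D^3f(Z)=\frac13e^{-3t}\gamma(hH_3)$. Using \eqref{eq:kappa}, we obtain
\begin{equation}\label{eq:smooth}
\E P_th(W_m)-\gamma(h)=e^{-3t}m^{-1/2}\gamma(h\Pi_0)+O(\rho d/m).
\end{equation}

Now let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and $e^{-t_j}=\sqrt{n_j/n}$. Write the law of $W_{n_j}$ as $\gamma+\nu_j$. Splitting the sample into two blocks gives
\[
\E h(W_n)-\gamma(h)=\sum_{j=1}^2\big(\E P_{t_j}h(W_{n_j})-\gamma(h)\big)+\iint h(e^{-t_1}x+e^{-t_2}y)\,\nu_1(dx)\nu_2(dy).
\]
The double integral has modulus at most $4\,\TV(W_{n_1},Z)\,\TV(W_{n_2},Z)\le C\rho d/n$. It remains to apply \eqref{eq:smooth} and note that $\sum_je^{-3t_j}n_j^{-1/2}=n^{-1/2}$.
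\end{proof}

We now pass from $W_n$ to the MLE. Outside an event of small probability, $T_n=\psi^{-1}(W_n)$ for a deterministic bijection $\psi$. Total variation is invariant under bijections, so it suffices to compare $\psi^{-1}(Z)$ with $Z$. That comparison does not involve the data. It leads to the main result, in which $d_{\rm W}$ is the Wasserstein distance defined by $1$-Lipschitz test functions.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $n,d\ge1$.
\begin{itemize}
\item[(a)] We have
\begin{equation}\label{eq:a}
\TV(T_n,Z)\le\TV(W_n,Z)+0.84\,K\sqrt{\frac dn}+\Prob\big(|Z|>\epsilon\sqrt n\big).
\end{equation}
Under (S), the first term is at most $2S/\sqrt n$. Under (P), it is at most $2\sqrt{(\rho-1)d/n}$.
\item[(b)] For every bounded Lipschitz function $h$,
\begin{multline}\label{eq:b}
|\E h(T_n)-\E h(Z)|\\
\le\frac1{1-K\epsilon}\left\{\|h\|_{\rm Lip}\Big(d_{\rm W}(W_n,Z)+\frac{K\min\{d,\sqrt{5d}\}}{2\sqrt n}\Big)+\frac{2\|h\|d}{n\epsilon^2}\right\}.
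\end{multline}
\item[(c)] Assume (P). Suppose also that $Q$ is $C^3$ for $|y|\le\epsilon$, and that there
\begin{equation}\label{eq:M}
|\partial_u^2DQ(y)|\le M,\qquad|\partial_u\Delta Q(y)|\le M\sqrt d\qquad(|u|=1).
\end{equation}
Put $a(x)=\frac12D^2Q(0)[x,x]$ and $\Pi(x)=\Pi_0(x)-x\cdot a(x)+{\rm div}\,a(x)$. Then
\begin{equation}\label{eq:c}
\sup_{B\ {\rm Borel}}\left|\Prob(T_n\in B)-\int_B\Big(1+\frac{\Pi}{\sqrt n}\Big)d\gamma\right|\le C\,(\rho+\epsilon^{-2}+M)\,\frac dn .
\end{equation}
In particular, $\TV(T_n,Z)$ differs from $\E|\Pi(Z)|/(2\sqrt n)$ by at most the right-hand side of \eqref{eq:c}.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a global change of variables.} Let $R=\epsilon\sqrt n$, and let $\bar x$ be the projection of $x$ onto the ball $\{|x|\le R\}$. Define
\[
v(x)=\sqrt n\,Q(\bar x/\sqrt n)-\bar x,\qquad\psi(x)=x+v(x).
\]
The projection is $1$-Lipschitz, so (A3) gives
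\begin{equation}\label{eq:v}
|Dv(x)|\le\frac{K|\bar x|}{\sqrt n}\le K\epsilon\le\frac12\quad\text{a.e.},\qquad|v(x)|\le\frac{K|\bar x|^2}{2\sqrt n}.
\end{equation}
By the contraction principle, $\psi$ is a Lipschitz bijection of $\R^d$ whose inverse is $(1-K\epsilon)^{-1}$-Lipschitz.

Put $T^*=\psi^{-1}(W_n)$. If $|T^*|\le R$, then $W_n=\sqrt nQ(T^*/\sqrt n)$, and (A1) gives $T_n=T^*$. If $|T^*|>R$, then $|W_n|>(1-K\epsilon/2)R$ by \eqref{eq:v}. Since $\E|W_n|^2=d$,
\begin{equation}\label{eq:tail}
\Prob(T_n\ne T^*)\le\frac{d}{(1-K\epsilon)\,n\epsilon^2}.
\end{equation}

\emph{Step 2: the size of $v$.} The pointwise bound in \eqref{eq:v} would give $\|v\|_2\le CKd/\sqrt n$. We gain a factor $\sqrt d$ by treating the mean and the fluctuation separately.

Let $\mu(s)$ be the average of $v$ over the sphere of radius $s$. For $s\le R$, the divergence theorem shows that $\mu'(s)$ is $s/d$ times the average of $\Delta v$ over the ball of radius $s$. On that ball $|\Delta v|\le K\sqrt{d/n}$. For $s>R$ we have $\mu(s)=\mu(R)$. Hence
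\begin{equation}\label{eq:sph}
|\mu(s)|\le\frac{Ks^2}{2\sqrt{dn}}\qquad(s\ge0),
\end{equation}
and $|\gamma(v)|\le\frac12K\sqrt{d/n}$. By \eqref{eq:v} and \eqref{eq:G3},
\begin{equation}\label{eq:v2}
\|Dv\|_2^2\le\frac{K^2d}{n},\qquad\|v\|_2^2\le\frac{5K^2d}{4n}.
\end{equation}

\emph{Step 3: proof of (a).} With respect to $\gamma$, the law of $\psi^{-1}(Z)$ has density $\varphi(\psi)\det(D\psi)/\varphi=e^{-\ell}$, where
\[
\ell=D^*v+\tfrac12|v|^2+\big({\rm tr}\,Dv-\log\det(I+Dv)\big).
\]
This grouping of terms is the one in Ramer's formula \cite{Ra}. For a matrix $L$ with $\|L\|_\op\le\frac12$,
\[
|{\rm tr}\,L-\log\det(I+L)|\le\sum_{k\ge2}\frac{|L|^2\,2^{2-k}}{k}=(4\log2-2)|L|^2.
\]
Since $\frac58+4\log2-2<1.4$ and $\gamma(D^*v)=0$, \eqref{eq:v2} yields
\begin{equation}\label{eq:ell}
\gamma(\ell)\le\|\ell-D^*v\|_1\le1.4\,K^2d/n .
\end{equation}
Now $\gamma(\ell)$ is the relative entropy of $\gamma$ with respect to the law of $\psi^{-1}(Z)$. Pinsker's inequality gives $\TV(\psi^{-1}(Z),Z)\le\sqrt{0.7}\,K\sqrt{d/n}$. Therefore
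\[
\TV(T^*,Z)\le\TV(W_n,Z)+0.84\,K\sqrt{d/n}.
\]
For every Borel set $B$,
\[
\Prob(T_n\in B)\ge\Prob(T^*\in B,\,|T^*|\le R)\ge\gamma(B)-\Prob(|Z|>R)-\TV(T^*,Z).
\]
Applying this to $B$ and to its complement proves \eqref{eq:a}. The rest of (a) follows from Lemma~\ref{lem:1} and \eqref{eq:dual}.

\emph{Step 4: proof of (b).} Let $\tilde h=h\circ\psi^{-1}$. Then $h(T^*)=\tilde h(W_n)$ and $h(Z)=\tilde h(Z+v(Z))$, so
\[
|\E h(T^*)-\E h(Z)|\le\frac{\|h\|_{\rm Lip}}{1-K\epsilon}\big(d_{\rm W}(W_n,Z)+\|v\|_1\big).
\]
By \eqref{eq:v} and \eqref{eq:v2}, $\|v\|_1\le K\min\{d,\sqrt{5d}\}/(2\sqrt n)$. Adding $2\|h\|$ times \eqref{eq:tail} proves \eqref{eq:b}.

\emph{Step 5: proof of (c).} Put $\omega^2=(\rho+\epsilon^{-2}+M)d/n$, and note that $K\sqrt{d/n}\le\omega$. Let $r=\Pi_0/\sqrt n$ and $v_0=a/\sqrt n$, so that $\Pi/\sqrt n=r-D^*v_0$. We have $|Dv_0(x)|\le K|x|/\sqrt n$, and $v_0$ also satisfies \eqref{eq:sph} and \eqref{eq:v2}. By \eqref{eq:kappa} and \eqref{eq:G3},
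\[
\|r\|_2+\|D^*v_0\|_2\le C\omega .
\]
This proves \eqref{eq:c} if $\omega>1$. Assume from now on that $\omega\le1$, which forces $n\ge2$.

Apply Lemma~\ref{lem:2} to the indicator of $\psi(B)$, change variables, and use \eqref{eq:tail}. This gives
\[
\Prob(T_n\in B)=\int_B(1+r\circ\psi)\,e^{-\ell}\,d\gamma+O(\omega^2).
\]
It therefore suffices to show that
\begin{equation}\label{eq:two}
\|e^{-\ell}-1+D^*v_0\|_1\le C\omega^2,\qquad\|(r\circ\psi)e^{-\ell}-r\|_1\le C\omega^2 .
\end{equation}

For the first estimate, let $v_1=v-v_0$. For $|x|\le R$, \eqref{eq:M} gives
\[
|Dv_1(x)|\le\frac{M|x|^2}{2n},\qquad|\Delta v_1(x)|\le\frac{M\sqrt d\,|x|}{n}.
\]
For $|x|>R$ we have $|Dv_1(x)|\le2K|x|/\sqrt n\le|x|^2/(n\epsilon^2)$. Hence $\|Dv_1\|_2\le C\omega^2$.

As in Step 2, the average of $v_1$ over a sphere of radius $s\le R$ has norm at most $Ms^3/(2n\sqrt d)$. For $s>R$, \eqref{eq:sph} for $v$ and $v_0$ bounds this norm by $Ks^2/\sqrt{dn}\le s^3/(2\epsilon^2n\sqrt d)$. Since $\E|Z|^3\le Cd^{3/2}$, we get $|\gamma(v_1)|\le C\omega^2$. Then \eqref{eq:G3} gives $\|D^*v_1\|_2\le C\omega^2$.

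The function $e^{-\ell}-1+\ell$ is nonnegative and $\gamma(e^{-\ell})=1$, so its $L^1(\gamma)$ norm equals $\gamma(\ell)$. By \eqref{eq:ell},
\[
\|e^{-\ell}-1+D^*v_0\|_1\le\gamma(\ell)+\|\ell-D^*v\|_1+\|D^*v_1\|_1\le C\omega^2 .
\]

For the second estimate, expand the cubic polynomial $r$. By \eqref{eq:kappa} and $|v(x)|\le|x|/2$,
\[
|r\circ\psi-r|=\Big|\nabla r\cdot v+\frac{\kappa[x,v,v]}{2\sqrt n}+\frac{\kappa[v,v,v]}{6\sqrt n}\Big|\le|\nabla r||v|+2\sqrt{\frac\rho n}\,|x||v|^2 .
\]
The field $\nabla r$ has mean zero, and $|D\nabla r(x)|\le2\sqrt{\rho/n}\,|x|$. Since $\E|Z|^6\le Cd^3$, \eqref{eq:G3} gives $\|\nabla r\|_6+\|v\|_6\le C\omega$. H\"older's inequality then gives $\|r\circ\psi-r\|_2\le C\omega^2$, and so $\|r\circ\psi\|_2\le C\omega$.

Let $w=e^{-\ell/2}$. Then $\|w-1\|_2^2=2-2\gamma(w)\le\gamma(\ell)\le C\omega^2$, and a change of variables gives $\|(r\circ\psi)w\|_2=\|r\|_2$. The second estimate in \eqref{eq:two} follows from the Cauchy--Schwarz inequality and the identity
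\[
(r\circ\psi)w^2-r=(r\circ\psi)w\,(w-1)+(r\circ\psi)(w-1)+(r\circ\psi-r).
\]
This proves \eqref{eq:c}. The last assertion holds because $\gamma(\Pi)=0$, so that $\sup_B|\int_B\Pi\,d\gamma|=\frac12\|\Pi\|_1$.
\end{proof}

\begin{remark}
\textbf{(1)} The last term in \eqref{eq:a} is at most $d/(n\epsilon^2)$. For a fixed model it is exponentially small in $n$.\\
\textbf{(2)} The polynomial $\Pi$ is the classical Edgeworth correction \cite{BG}. What is new in (c) is the remainder, which depends on the model only through $\rho$, $\epsilon$, $M$ and a single factor $d$.
\end{remark}

For comparison, we restate the main result of \cite{AL} in the present notation.

\begin{theorem}[Anastasiou and Ley \cite{AL}]\label{thm:AL}
Let $d=1$, $\E|Y|^3<\infty$ and $K=\sup_{|y|\le\epsilon}|Q''(y)|$. Under the regularity conditions of \cite{AL}, every bounded absolutely continuous $h$ satisfies
\[
|\E h(T_n)-\E h(Z)|\le\frac{\|h'\|}{\sqrt n}\big(2+\E|Y|^3\big)+\E[T_n^2]\Big(\frac{K\|h'\|}{2\sqrt n}+\frac{2\|h\|}{n\epsilon^2}\Big).
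\]
The term containing $\E[T_n^2]$ is absent when $q$ is the identity.
\end{theorem}

The two theorems differ in four respects.
\begin{itemize}
\item \emph{Test functions.} Parts (a) and (c) need no derivative of $h$. They apply to every confidence region and every test based on $\hat\theta_n$.
\item \emph{Moments of the MLE.} The factor $\E[T_n^2]$ has disappeared. It can be infinite for every $n$, for example for $\mathcal N(\mu,1)$ data with parameter $\theta=\exp(\mu+\mu^3)$.
\item \emph{Discrete data.} Part (b) needs neither (S) nor (P). For $d=1$, Goldstein's inequality $d_{\rm W}(W_n,Z)\le\E|Y|^3/\sqrt n$ \cite{Go} turns its right-hand side into
\[
\frac1{1-K\epsilon}\Big\{\frac{\|h'\|}{\sqrt n}\Big(\E|Y|^3+\frac K2\Big)+\frac{2\|h\|}{n\epsilon^2}\Big\}.
\]
Shrinking $\epsilon$ to $n^{-1/6}$, the coefficient of $\|h'\|/\sqrt n$ is asymptotically at most $\E|Y|^3+K/2$. In Theorem~\ref{thm:AL} it is asymptotically at least $2+\E|Y|^3+K/2$, because $\liminf\E[T_n^2]\ge1$. For small $n$ the older bound can be the smaller one.
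\item \emph{Dimension and sharpness.} Theorem~\ref{thm:main} holds for all $d$, and part (c) bounds the distance from below as well as from above.
\end{itemize}

\section{Evaluation of the bounds in different scenarios}\label{sec:ex}

We first show that, in exponential families, the single number $\rho$ controls all the constants in Theorem~\ref{thm:main}. We then show that the resulting bound has the optimal order, and treat two further examples.

\subsection{Bounds for multi-parameter exponential families}

Consider a canonical exponential family, with densities
\begin{equation}\label{eq:ef}
f(x|\theta)=\exp\{\theta\cdot g(x)-A(\theta)\}
\end{equation}
with respect to some measure. Let $\Theta$ be the interior of the natural parameter space, let $\theta_0\in\Theta$, and let $\Sigma$ be invertible. Then $A$ is strictly convex, and (A1) and (A2) hold with $q=\nabla A$ and $i(\theta_0)=\Sigma$. The vector $Y$ is the standardised score, and $Q=\nabla\Lambda$ with $\Lambda(y)=\log\E e^{y\cdot Y}$.

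We call the family \emph{log-concave} if $g(X_1)$ has a log-concave density on $\R^d$. For such families we use three results from recent preprints. They hold for every isotropic log-concave vector $Y$ in $\R^d$.
\begin{itemize}
\item[(L1)] Inequality \eqref{eq:dual} holds with $\rho'=2$. This is the bound $\sum_j\|x_j\|_{H^{-1}}^2\le2d$ of \cite[Theorem 1.4]{CK}.
\item[(L2)] $\Var(Y^\top LY)\le8|L|^2$ for every symmetric matrix $L$ \cite[Theorem 1.2]{Le}.
\item[(L3)] (P) holds with $\rho\le C$ \cite[Theorem 1.1]{BKL}.
\end{itemize}

\begin{proposition}\label{prop:ef}
If the family \eqref{eq:ef} satisfies (P) at $\theta_0$, then (A3) and \eqref{eq:M} hold with
\[
\epsilon=0.16/\sqrt\rho,\qquad K=3.04\sqrt\rho,\qquad M=11\rho .
\]
If the family is log-concave, then (A3) holds with $\epsilon=0.15/\sqrt2$ and $K=4.61$.
\end{proposition}

\begin{proof}
Let $s=|y|\sqrt\rho/2<1$, so that $\Lambda$ is finite near $y$. A subscript $y$ refers to the law tilted by $e^{y\cdot Y-\Lambda(y)}$. We transfer (P) to this law by a known perturbation argument (see \cite{CG}). Given a polynomial $f$, choose a constant $c_f$ so that $(f(Y)-c_f)e^{y\cdot Y/2}$ has mean zero. Applying (P) to this function gives
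\[
\big(\E_y(f-c_f)^2\big)^{1/2}\le\sqrt\rho\,\big(\E_y|\nabla f|^2\big)^{1/2}+s\,\big(\E_y(f-c_f)^2\big)^{1/2}.
\]
Hence $\Var_yf\le\rho_y\E_y|\nabla f|^2$, where $\rho_y=\rho(1-s)^{-2}$.

Let $V=Y-\E_yY$, $H=DQ(y)=\Cov_yY$ and $k=\|H\|_\op$. For symmetric $L$ we get $\Var_y(V^\top LV)\le4\rho_yk|L|^2$. Since $\langle\partial_uH,L\rangle=\Cov_y(u\cdot V,V^\top LV)$,
\[
|\partial_uH|\le2\sqrt{\rho_y}\,k\qquad(|u|=1).
\]
We have $k=1$ at $y=0$, so Gr\"onwall's inequality along rays gives $k\le(1-s)^{-4}$. Thus $|\partial_uH|\le2\sqrt\rho\,(1-s)^{-5}\le3.04\sqrt\rho$ for $s\le0.08$. The derivatives of $\Lambda$ are symmetric, so $|u\cdot\Delta Q|=|{\rm tr}\,\partial_uH|\le K\sqrt d$. Finally $K\epsilon<\frac12$, and (A3) follows.

For unit vectors $u,u'$, the formula for the fourth cumulant gives
\[
\langle\partial_u\partial_{u'}H,L\rangle=\Cov_y\big((u\cdot V)(u'\cdot V),V^\top LV\big)-2u^\top HLHu'.
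\]
Hence $|\partial_u\partial_{u'}H|\le4\rho_yk+2k^2\le11\rho$ for $s\le0.08$. As $u'\cdot\partial_u\Delta Q={\rm tr}\,\partial_u\partial_{u'}H$, both parts of \eqref{eq:M} follow.

In the log-concave case, $\Lambda$ is finite for $|y|<1$, by the tail bound $\Prob(|u\cdot Y|>t)\le e^{1-t}$ for unit $u$ \cite{LV}. The tilted laws are log-concave. Applying (L2) to $H^{-1/2}V$ gives $\Var_y(V^\top LV)\le8k^2|L|^2$, so $|\partial_uH|\le2\sqrt2\,k^{3/2}$. This is a form of the strong self-concordance of \cite{LLV}. Integration along rays gives $k\le(1-\sqrt2|y|)^{-2}$. For $\sqrt2|y|\le0.15$ we obtain $|\partial_uH|\le2\sqrt2/0.85^3<4.61$. The bound on $\Delta Q$ follows as before, and again $K\epsilon<\frac12$.
\end{proof}

\begin{corollary}\label{cor:ef}
If the family \eqref{eq:ef} satisfies (P) at $\theta_0$, then for all $n,d\ge1$
\begin{align}
\TV(T_n,Z)&\le9\sqrt{\frac{\rho d}{n}},\label{eq:nine}\\
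\TV(T_n,Z)&=\frac{\E\big|2\kappa[Z,Z,Z]-3b\cdot Z\big|}{12\sqrt n}+O\Big(\frac{\rho d}{n}\Big).\label{eq:exact}
\end{align}
If the family is log-concave, then for all $\theta_0\in\Theta$ and all $n,d\ge1$
\begin{equation}\label{eq:lc}
\TV(T_n,Z)\le13\sqrt{\frac dn},
\end{equation}
and \eqref{eq:exact} holds with remainder $O(d/n)$.
\end{corollary}

\begin{proof}
Let $x=\sqrt{\rho d/n}$. Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:ef} give $\TV(T_n,Z)\le4.56x+39.1x^2$. This is at most $9x$ for $x\le1/9$, and \eqref{eq:nine} is trivial for larger $x$.

Since $D^2Q(0)=\kappa$, we have $\Pi(z)=-\frac13\kappa[z,z,z]+\frac12b\cdot z$. Theorem~\ref{thm:main}(c) now gives \eqref{eq:exact}.

In the log-concave case, (L1) gives $S^2\le d$. With $x=\sqrt{d/n}$ we get $\TV(T_n,Z)\le5.88x+89x^2$, which implies \eqref{eq:lc} in the same way. The last assertion follows from (L3).
\end{proof}

\begin{remark}
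\textbf{(1)} Here $\|\Pi\|_2^2=\frac23|\kappa|^2+\frac14|b|^2$. Gaussian hypercontractivity gives $\|\Pi\|_2/27\le\|\Pi\|_1\le\|\Pi\|_2$. So, for each individual family, the leading term in \eqref{eq:exact} is of exact order $(|\kappa|+|b|)/\sqrt n$.\\
\textbf{(2)} Statements \eqref{eq:nine} and \eqref{eq:exact} do not use (L1)--(L3). For log-concave families, the published bound $\rho\le C\log(d+1)$ of Klartag \cite{Kl} already turns \eqref{eq:nine} into $C\sqrt{d\log(d+1)/n}$.
\end{remark}

\subsection{Bounds for the Gamma distribution}\label{sec:gamma}

Let each observation have $d$ independent Gamma coordinates, with known shape $\alpha\in(0,1]$ and unknown rates $\theta_1,\ldots,\theta_d$. This is \eqref{eq:ef} with $g(x)=-x$.

\begin{proposition}\label{prop:low}
This family satisfies (P) with $\rho=4/\alpha$, and for all $n,d\ge1$
\[
\TV(T_n,Z)\ge c\,\min\big\{1,\sqrt{\rho d/n}\big\}.
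\]
\end{proposition}

\begin{proof}
Let $p$ be the Gamma$(\alpha,1)$ density. Since $\alpha\le1$, we have $\int_x^\infty p\le p(x)$. For bounded $f\in C^1$ with $f(0)=0$ and $\int f'^2p<\infty$,
\[
\int f^2p=2\int_0^\infty f(x)f'(x)\Big(\int_x^\infty p\Big)dx\le2\Big(\int f^2p\Big)^{1/2}\Big(\int f'^2p\Big)^{1/2}.
\]
So $p$ satisfies a Poincar\'e inequality with constant $4$. Scaling and tensorisation give (P) with $\rho=4/\alpha$.

Put $m=n\alpha=4n/\rho$. The coordinates of $T_n$ are independent copies of $\sqrt m\,(m/G-1)$, where $G\sim{\rm Gamma}(m,1)$. Each is positive with probability $\pi_m=\Prob(G<m)$. The density of $\log(G/m)$ gives
\[
2\pi_m-1=\frac{m^me^{-m}}{\Gamma(m)}\int_0^\infty e^{-m(e^{-u}-1+u)}\big(1-e^{-2m(\sinh u-u)}\big)\,du .
\]
This is positive and continuous in $m$. For $m\ge1$ the prefactor is at least $c\sqrt m$, and the integrand is at least $e^{-1/2}mu^3/6$ on $[0,m^{-1/2}]$. As $m\to0$, we have $\pi_m\ge e^{-m}m^m/\Gamma(m+1)\to1$. Hence
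\[
\pi_m-\tfrac12\ge c\min\{1,m^{-1/2}\}\qquad(m>0).
\]

Let $2k+1$ be the largest odd integer not exceeding $d$. Let $B$ be the set where more than half of the first $2k+1$ coordinates are positive, and let $\beta(t)=\Prob({\rm Bin}(2k+1,t)>k)$. Then $\Prob(T_n\in B)-\gamma(B)=\beta(\pi_m)-\beta(\frac12)$. The function $\beta$ is increasing, and
\[
\beta'(t)=(2k+1)\binom{2k}{k}\big(t(1-t)\big)^k\ge c\sqrt d\qquad\text{for }\big|t-\tfrac12\big|\le\frac1{4\sqrt d}.
\]
Therefore $\beta(\pi_m)-\beta(\frac12)\ge c\min\{1,\sqrt{d/m}\}$.
\end{proof}

\begin{remark}
Together with Corollary~\ref{cor:ef}, this determines the worst case up to absolute constants. For every $\rho\ge4$, $d$ and $n$, the supremum of $\TV(T_n,Z)$ over families \eqref{eq:ef} satisfying (P) is of order $\min\{1,\sqrt{\rho d/n}\}$. The case $\alpha=1$ is log-concave, so the supremum over log-concave families is of order $\min\{1,\sqrt{d/n}\}$. It tends to zero if and only if $d/n\to0$.
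\end{remark}

\subsection{Bounds for the multivariate normal distribution}

Let the data be centred normal vectors in $\R^k$, $k\ge2$, with unknown precision matrix $\theta$. Here $d=k(k+1)/2$, and $g(x)=-xx^\top/2$ takes values in the symmetric matrices. The law of $g(X_1)$ is singular. Up to an isometry, $Y=(\xi\,\zeta\zeta^\top-I)/\sqrt2$, where $\xi\sim\chi^2_k$ and $\zeta$ is independent of $\xi$ and uniform on the unit sphere.

By Subsection~\ref{sec:gamma} and tensorisation, $\xi$ has Poincar\'e constant at most $16k$. That of $\zeta$ is $1/(k-1)$. Moreover $|\partial_\xi f(Y)|\le|\nabla f|/\sqrt2$ and $|\nabla_\zeta f(Y)|\le\xi|\nabla f|$. Since $\E\xi^2=k(k+2)$,
\begin{align*}
\Var f(Y)&=\E\,\Var(f(Y)\mid\zeta)+\Var\,\E[f(Y)\mid\zeta]\\
&\le\Big(8k+\frac{k(k+2)}{k-1}\Big)\E|\nabla f(Y)|^2\le12k\,\E|\nabla f(Y)|^2 .
\end{align*}
Thus \eqref{eq:nine} gives $\TV(T_n,Z)\le32\sqrt{k^3/n}$ for the inverse of the sample covariance matrix. The scale $n\asymp k^3$ is the known threshold for normal approximation of the sample covariance matrix itself \cite{BDER}.

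\subsection{Bounds for the exponential distribution}

We close with the scalar example of \cite{AL}. In both parametrisations $\rho=4$. If $G$ is the observation rescaled to have mean one, then $\tau(Y)=G$ and $S=1$.

\subsubsection{The canonical case}

For the density $\theta e^{-\theta x}$ we have $Y=1-G$ and $Q(y)=y/(1+y)$. With $\epsilon=0.15$ and $K=2/0.85^3$, \eqref{eq:a} becomes
\[
\TV(T_n,Z)\le\frac{4.74}{\sqrt n}+\Prob\big(|Z|>0.15\sqrt n\big).
\]
Here $\Pi(x)=\frac23x^3-x$, so
\[
\TV(T_n,Z)=\frac{8e^{-3/4}-1}{3\sqrt{2\pi n}}+O\Big(\frac1n\Big).
\]
For Lipschitz test functions, part (b) with $\epsilon=n^{-1/6}$ has leading term at most $3.42\|h'\|/\sqrt n$. The leading term in \cite{AL} is about $12.41\|h'\|/\sqrt n$.

\subsubsection{The non-canonical case}

For the density $\theta^{-1}e^{-x/\theta}$ we have $T_n=W_n$ and $\Pi(x)=\frac13x^3-x$. We recover the classical statements
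\[
\TV(T_n,Z)\le\frac2{\sqrt n},\qquad\TV(T_n,Z)=\frac{1+4e^{-3/2}}{3\sqrt{2\pi n}}+O\Big(\frac1n\Big).
\]
Passing from the mean to the rate therefore raises the limit of $\sqrt n\,\TV(T_n,Z)$ from about $0.252$ to about $0.370$.

\end{document}
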